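# A Tight Lower Bound for (max, min)-Programs Computing Shortest Paths for All Flows with Polynomially Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network with $n$ vertices and $m$ edges, each edge has a capacity and a positive integer cost bounded by $c$. Takaoka computes the cheapest paths from a source for all values of an unsplittable flow in $O(cmn)$ time. We show that this bound is optimal for straight-line programs that combine capacities by max and min. For $n\le m\le n^2$ and $c\le n^{O(1)}$, there is an acyclic network on which every such program needs $\Omega(cmn)$ operations to find the largest flow for every cost, even for one destination and with bounded-error randomization. This result is unconditional. Algorithms that branch on capacities can also exploit the number $t$ of distinct capacities. For combinatorial algorithms of this kind and polynomially related parameters, we show that the combinatorial 4-clique hypothesis rules out a polynomial improvement on Takaoka's term $\min\{t,cn\}m$.

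**1998 ACM Subject Classification** F.1.1 Models of Computation, F.2.2 Nonnumerical Algorithms and Problems, G.2.2 Graph Theory

**Keywords and phrases** shortest paths for all flows, bottleneck path, bounded edge cost, monotone circuit, lower bound

## 1 Introduction

A shipment that cannot be divided must follow one route, and every link of the route must be wide enough for it. Paying more may open a wider route. A shipper therefore wants a price list that gives, for each budget, the largest shipment that can be delivered. We ask how much work this list requires, and whether the work for one budget can be reused for another.

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m\ge n$ edges and a source $s$. Edge $e$ has an integer cost $cost(e)\in\{1,\dots,c\}$ and a capacity $cap(e)>0$. There are $t$ distinct capacities. The bottleneck of a path is its smallest capacity. Let $flow[v,d]$ be the largest bottleneck of a path from $s$ to $v$ of cost at most $d$, or $0$ if there is no such path. The pairs $(d,flow[v,d])$ at which this function of $d$ increases are the *df*-pairs at $v$.

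Following Takaoka [16], we call the computation of the *df*-pairs the single source shortest path problem for all flows (SSSP-AF). The computation of the array $flow$ is the single source bottleneck path problem for all costs (SSBP-AC). The two outputs carry the same information. Our lower bounds need only one destination, denoted by $z$.

▶ **Example 1.** Let the edges $(s,z),(s,a),(a,z),(a,b),(b,z)$ have (cost, capacity) equal to $(2,1),(1,5),(2,3),(2,4),(2,6)$ respectively. The *df*-pairs at $z$ are $(2,1),(3,3),(5,4)$. For $d=1,\dots,6$, the values of $flow[z,d]$ are $0,1,3,3,4,4$.

Shinn and Takaoka [15] solve SSSP-AF for unit costs in $O(mn)$ time. Takaoka [16] solves both problems in $O(\min\{t,cn\}m+cn^2)\le O(cmn)$ time, and asks whether sub-quartic time is possible for dense graphs with $c=O(n)$. His algorithm can be viewed as the following dynamic program, with a priority queue that skips dominated entries.

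**Algorithm 1**

```
1. flow[s,d] = ∞ and flow[v,d] = 0 for all v ≠ s and 0 ≤ d ≤ cn
2. for d = 1 to cn do
3.   for each edge (u,v) with cost(u,v) ≤ d do
4.     flow[v,d] = max{flow[v,d], min{flow[u,d − cost(u,v)], cap(u,v)}}
```

Once the graph and its costs are fixed, Algorithm 1 is a fixed sequence of at most $2cmn$ max and min operations on the capacities. We call any such sequence a (max, min)-program. A program may be tailored to the graph and costs in any way, and its intermediate values need not be bottlenecks of paths. Thus it may use repeated squaring, sorting networks or, if randomized, samples of vertices.

Our main result is that $\Omega(cmn)$ operations are necessary in this model, for every density and every $c\le n^{O(1)}$ (Theorem 11). No logarithmic factor is lost. The hard instances have at most $m$ inputs and $cn$ outputs, so the bound is of the order of their product. Up to a polylogarithmic factor in $cn$, it persists for $c$ as large as $2^{n^{1/20}}$.

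Unconditional bounds are known for several related problems. The monotone complexity of Boolean matrix multiplication [9, 10] gives $\Omega(n^3)$ for bottleneck paths between all pairs, and Wegener [17] obtains nearly quadratic monotone bounds for a generalized matrix product. Jukna and Schnitger [6] prove the Bellman–Ford algorithm optimal among switching-and-rectifier networks, a restricted kind of program. Guérin and Orda [4] prove a path-comparison lower bound for additive weights and all hop counts. Counting comparisons cannot give our bound, since $O(m\log m)$ comparisons sort the capacities and determine all optimal paths. None of these results supplies a factor $c$.

Takaoka's algorithm branches on capacities, so it is not itself a (max, min)-program. For algorithms of this kind there are conditional bounds, because SSSP-AF is an offline form of shortest paths under edge insertions. Tight bounds for combinatorial algorithms are known for unit costs on dense graphs [1, 13] and on sparse graphs [11]. Saha, Vassilevska Williams, Xu and Ye [14] obtain $m^{2-o(1)}$ for every density, but with large costs, of order at least $n^2$ on dense graphs. The hypotheses behind their $m^{2-o(1)}$ bound for unrestricted algorithms, and behind the bounds of Kociumaka and Polak [8] for hop-bounded paths, have recently been refuted [2].

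Our second result adapts the reduction of [14] to bounded costs. Under the combinatorial 4-clique hypothesis, combinatorial algorithms need $(\min\{t,cn\}m)^{1-o(1)}$ time for every polynomial relation among $n,m,t$ and $c$ (Theorem 13). This covers the case $c=n$ of Takaoka's question.

Section 2 defines programs and shows how to simulate long edges. Section 3 builds one half of the hard network. Section 4 joins two halves and defines the inputs on which a program is tested. Section 5 proves the main result. Section 6 treats algorithms that branch, and Section 7 concludes.

## 2 Programs and long edges

A *program* is a list of nodes. Each node is an input $cap(e)$, a constant, or a *gate* that takes the max or min of two earlier nodes, called its operands. The size of a program is its number of gates. For each $d\le cn$, a node $out_d$ is designated to compute $flow[z,d]$.

A *randomized program* is a distribution over programs, chosen independently of the capacities. For every assignment of capacities and every $d$, the value of $out_d$ must be correct with probability at least $2/3$. Its size is the expected number of gates.

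Two capacity values suffice for the proof. Given $H\subseteq E$, assign capacity $2$ to the edges in $H$ and capacity $1$ to the others. A node *accepts* $H$ if its value is at least $2$, and *rejects* $H$ otherwise. A max gate then acts as OR and a min gate as AND. Hence a node that accepts $H$ accepts every superset of $H$. When $out_d$ is correct, it accepts $H$ exactly if $H$ contains a path from $s$ to $z$ of cost at most $d$.

It is convenient to design networks with edge *lengths* that may exceed $c$. We convert lengths to costs by attaching paths, a device also used in [11, 13].

▶ **Lemma 2.** *Consider an acyclic multigraph with positive integer lengths, in which the lengths of parallel edges differ by at least $c$. Let $\Lambda(x)$ be the largest length of an edge leaving $x$, or $1$ if there is none. By adding $\sum_x\lfloor(\Lambda(x)-1)/c\rfloor$ vertices and as many edges, we can obtain a simple acyclic graph with costs in $\{1,\dots,c\}$. Paths between original vertices correspond one to one in the two graphs, with cost equal to length.*

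**Proof.** Attach to $x$ a chain $x=x_0,x_1,\dots$ of $\lfloor(\Lambda(x)-1)/c\rfloor$ edges, each of cost $c$. Replace an edge $(x,y)$ of length $\ell$ by the edge $(x_a,y)$ of cost $\ell-ac$, where $a=\lfloor(\ell-1)/c\rfloor$. Parallel edges receive different values of $a$. The unique route from $x$ through the new edge costs $\ell$. ◀

Chain edges always receive the largest capacity in use. In particular, they belong to every set $H$ on which we test a program, and we omit them from the notation.

## 3 A network of lanes

Fix a width $w$, a number of layers $k\ge2$, and radices $r_1,\dots,r_k\in\{1,\dots,w\}$. Put $K=r_1\cdots r_k$ and $W_p=r_{p+1}\cdots r_k$, with $W_k=1$. An integer $0\le i<K$ is called a *level*. Its digits are defined by
$$i=i_1W_1+\dots+i_kW_k,\qquad 0\le i_p<r_p .$$

The *half network* has the vertex $s$ and, in each layer $p=1,\dots,k$, the vertices $(p,x)$ for $x\in\mathbb Z_w$. For each $p$, each $x\in\mathbb Z_w$ and each digit $0\le a<r_p$, it has an edge of length $1+aW_p$. This edge goes

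- from $s$ to $(1,x)$ if $p=1$;
- from $(p-1,x)$ to $(p,x+a)$ if $p\ge2$.

Cyclic shifts of this kind are used in [14] to avoid parallel edges.

For each level $i$ and each $u\in\mathbb Z_w$, exactly one path from $s$ to $(k,u)$ has the digits of $i$. We call it the *lane* $L(i,u)$. Its length is $k+i$. For fixed $i$, every vertex other than $s$ lies on exactly one lane of level $i$.

▶ **Example 3.** Let $k=2$ and $w=r_1=r_2=3$. Lane $L(4,1)$ visits $s,(1,0),(2,1)$, using edges of lengths $4$ and $2$. Lane $L(6,0)$ visits $s,(1,0),(2,0)$, using edges of lengths $7$ and $1$. The first edge of the former and the second edge of the latter form $L(3,0)$, which is shorter than both.

We want an edge set that contains the lanes above level $i$ and none below it. The example shows that this is impossible in general. Instead we construct a random set $X$ that contains each higher lane with a fair probability.

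Fix $i$. Independently for each $u\in\mathbb Z_w$, choose $\xi(u)\in\{1,\dots,k+1\}$. The value $1$ has probability $1-1/k$, and each other value has probability $1/k^2$. The vertex of $L(i,u)$ in layer $p$ is *live* if $p<\xi(u)$. The source is always live. Put
$$S=\{u:\xi(u)=k+1\}.$$
An edge with digit $a$ that enters layer $p$ belongs to $X$ exactly if at least one of the following holds:

- its tail is not live;
- $a>i_p$;
- $a=i_p$ and its head is live.

▶ **Lemma 4.** *The set $X$ contains no lane of level less than $i$. It contains $L(i,u)$ if and only if $u\in S$.*

**Proof.** Follow a path in $X$ from $s$. As long as its digits agree with those of $i$, its vertices are live. At the first disagreement the tail is live, so the digit of the path is the larger one. If there is no disagreement, the last vertex $(k,u)$ is live and $u\in S$. Conversely, if $u\in S$, all vertices of $L(i,u)$ are live, and its edges belong to $X$. ◀

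In particular, $X$ determines $S$. For $i'>i$ and $I\subseteq\mathbb Z_w$, we say that $X$ *misses* $(i',I)$ if there is no $u\in I\setminus S$ with $L(i',u)\subseteq X$. We show that large sets are rarely missed, even under some conditioning on $S$.

▶ **Definition 5.** A *simple event of order $q$* is an event of positive probability of the form "$Z\subseteq S$ and $S\in\mathcal D$". Here $Z$ is a fixed set with $|Z|\le q$, and $\mathcal D$ is a fixed family closed under taking subsets.

The sure event is simple of order $0$. We use Harris's inequality [5]: if $\varphi$ is a nondecreasing function and $\psi$ a nonincreasing function of finitely many independent binary variables, then $\mathbb E[\varphi\psi]\le\mathbb E[\varphi]\,\mathbb E[\psi]$. From now on let $\gamma=1/(4k^4)$.

▶ **Lemma 6.** *For $i'>i$, $I\subseteq\mathbb Z_w$ and a simple event $F$ of order $q$,*
$$\Pr[X\text{ misses }(i',I)\mid F]\le e^{-\gamma(|I|-k^2q)}.$$

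**Proof.** Let $Z$ and $\mathcal D$ define $F$. For $u\in I$, let $M(u)$ be the set of all $x$ such that $L(i,x)$ and $L(i',u)$ share a vertex other than $s$. We have $u\in M(u)$ and $|M(u)|\le k$, and each $x$ belongs to at most $k$ of these sets. Greedy selection gives at least $|I|/k^2$ elements $u$ whose sets $M(u)$ are pairwise disjoint. Discard those for which $M(u)$ meets $Z$. The remaining set $I'$ has size at least $|I|/k^2-q$.

Let $p$ be the first position at which $i'$ and $i$ differ, so that $i'_p>i_p$. Define an event $E_u$ for each $u\in I'$. If $p=1$, it says that $\xi(x)=1$ for all $x\in M(u)$. If $p\ge2$, the lane $L(i',u)$ follows one lane $L(i,x_0)$ through the layers $1,\dots,p-1$. In this case $E_u$ says that $\xi(x_0)=p$ and that $\xi(x)=1$ for the other $x\in M(u)$. The events $E_u$ are independent, and
$$\Pr[E_u]\ge k^{-2}(1-1/k)^k\ge 1/(4k^2).$$

Suppose $E_u$ occurs. The vertices of $L(i',u)$ are live before layer $p$ and are not live from layer $p$ on. Its first $p-1$ edges have the digits of $i$ and live heads. Its $p$-th edge has a digit greater than $i_p$. Its later edges have tails that are not live. Thus $L(i',u)\subseteq X$. Also $\xi(u)\le k$, so $u\notin S$. Hence $X$ can miss $(i',I)$ only if no $E_u$ occurs.

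Let $\varphi(S)$ be the probability, given $S$, that no $E_u$ occurs. Given $S$, the events $E_u$ remain independent. The conditional probability of $E_u$ is zero if $S$ meets $M(u)$, and otherwise does not depend on $S$. Therefore $\varphi$ is nondecreasing. Apply Harris's inequality to the variables that record whether $x\in S$, for $x\notin Z$. This gives
$$\mathbb E[\varphi\mid F]\le\mathbb E[\varphi\mid Z\subseteq S]=\prod_{u\in I'}(1-\Pr[E_u])\le e^{-|I'|/(4k^2)}\le e^{-\gamma(|I|-k^2q)}.$$
◀

## 4 Tests for a pair of levels

The full network consists of two copies of the half network, each converted by Lemma 2. The radices will be chosen so that the lemma applies. In the right copy we then reverse all edges and rename the source $z$. The reversed lanes are written $R(j,v)$. For all $u,v\in\mathbb Z_w$, a *middle edge* $e(u,v)$ of cost $1$ joins $(k,u)$ on the left to $(k,v)$ on the right.

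The paths from $s$ to $z$ are exactly
$$P(i,j,u,v)=L(i,u)\cup\{e(u,v)\}\cup R(j,v),$$
and such a path has cost $d(i,j)=2k+1+i+j$.

A *cell* is a pair $(i,j)$ with $0\le i,j\le K-2$. For a cell, draw $X$ and $S$ in the left half at level $i$. Independently, draw the corresponding sets $Y$ and $T$ in the right half at level $j$. Define
$$N=X\cup Y\cup\{e(u,v):(u,v)\notin S\times T\}.$$
By Lemma 4, $N$ contains no path from $s$ to $z$ of cost at most $d(i,j)$. On the other hand, for $(u,v)\in S\times T$, the only edge of $P(i,j,u,v)$ outside $N$ is $e(u,v)$.

Now fix any deterministic program, correct or not. As in the methods of Razborov [12] and Alon and Boppana [3], a node that accepts many nearly independent paths will rarely reject a random input. We use this fact to limit the number of cells in which one gate can be useful.

▶ **Definition 7.** For a node $g$, let
$$\begin{aligned}
A_g(i,j,T)&=\{u\in\mathbb Z_w: g\text{ accepts }P(i,j,u,v)\text{ for some }v\in T\},\\
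B_g(i,j,S)&=\{v\in\mathbb Z_w: g\text{ accepts }P(i,j,u,v)\text{ for some }u\in S\}.
\end{aligned}$$
For a cell $(i,j)$ and an outcome of $X,Y$, put
$$\lambda_g=\max_{i<i'<K}|A_g(i',j,T)|,\qquad \rho_g=\max_{j<j'<K}|B_g(i,j',S)|.$$
The node is *left-new* if $|A_g(i,j,T)|>\lambda_g$, and *right-new* if $|B_g(i,j,S)|>\rho_g$. It is *new* if either holds, and *old* otherwise. Finally, $load(g)=\lambda_g^2+\rho_g^2$ if $g$ rejects $N$, and $load(g)=0$ otherwise.

Within a cell, $\rho_g$ is determined by $X$, and $\lambda_g$ by $Y$. Write $C_q=k^2q+16k^4$.

▶ **Lemma 8.** *In every cell, for every node $g$ and every simple event $F$ of order $q$ in the left half,*
$$\Pr[g\text{ rejects }N\mid X]\le e^{-\gamma\rho_g},\tag{1}$$
$$\mathbb E[load(g)^2\mid F]\le4C_q^4.\tag{2}$$
*The same statements hold with the two halves exchanged.*

**Proof.** Let $j'>j$, and suppose that $Y$ does not miss $(j',B_g(i,j',S))$. Then there are $u\in S$ and $v\notin T$ such that $g$ accepts $P(i,j',u,v)$ and $R(j',v)\subseteq Y$. Since $L(i,u)\subseteq X$ and $e(u,v)\in N$, the whole path lies in $N$. So $g$ accepts $N$.

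Now fix $X$ and choose $j'$ attaining $\rho_g$. Lemma 6, applied to the right half with the sure event, gives (1).

Next fix $Y$, which is independent of $X$ and $F$. The symmetric argument, with Lemma 6 applied to $F$, gives
$$\Pr[g\text{ rejects }N\mid Y,F]\le\min\{1,e^{-\gamma(\lambda_g-k^2q)}\}.\tag{3}$$

The function $x^4e^{-\gamma x}$ decreases for $x\ge4/\gamma$. Hence, for all $x,a\ge0$,
$$x^4\min\{1,e^{-\gamma(x-a)}\}\le(a+4/\gamma)^4 .$$
Let $J$ be the indicator that $g$ rejects $N$. Since $X$ determines whether $F$ occurs, (1) yields $\mathbb E[J\rho_g^4\mid F]\le C_0^4$. Likewise (3) yields $\mathbb E[J\lambda_g^4\mid F]\le C_q^4$. As $load(g)^2\le2J(\lambda_g^4+\rho_g^4)$, we obtain (2). ◀

## 5 A tight lower bound for SSBP-AC

A *wire* is a pair $(h,g)$ in which $h$ is an operand of the gate $g$. Given a cell and an outcome of $X,Y$, the *charge* of this wire is $load(h)$ if $g$ is new and rejects $N$, and zero otherwise. A pair $(u,v)\in S\times T$ is *separated* if $out_{d(i,j)}$ accepts $P(i,j,u,v)$ and rejects $N$.

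We first show that the charges pay for almost all separated pairs. We then show that, for fixed $k$, a wire collects expected charge only $O(K)$ over all $(K-1)^2$ cells. The first step uses the tracing argument of Karchmer and Wigderson [7].

▶ **Lemma 9.** *For every cell $(i,j)$ and every outcome of $X,Y$, the number of separated pairs is at most $load(out_{d(i,j)})$ plus the total charge of all wires.*

**Proof.** Let $(u,v)$ be separated, and write $P=P(i,j,u,v)$. A gate that accepts $P$ and rejects $N$ has an operand that does the same. Indeed, both operands of such a max gate reject $N$ and one accepts $P$, while both operands of such a min gate accept $P$ and one rejects $N$.

Starting at $out_{d(i,j)}$, follow such operands for as long as possible. We cannot stop at a constant, so we stop at the input of an edge in $P\setminus N$. This edge is $e(u,v)$. For its input node, $A(i',j,T)=\{u\}$ for all $i'$ and $B(i,j',S)=\{v\}$ for all $j'$. Since $i,j\le K-2$, this node is old.

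Let $h$ be the first old node visited. If $h$ is the output, assign $(u,v)$ to the output. Otherwise assign it to the wire $(h,g)$, where $g$ is the node visited just before $h$. This $g$ is new and rejects $N$, so the wire has charge $load(h)$.

In either case $h$ rejects $N$, and every pair assigned there lies in $A_h(i,j,T)\times B_h(i,j,S)$. Since $h$ is old, there are at most $\lambda_h\rho_h\le load(h)$ such pairs. ◀

▶ **Lemma 10.** *For every wire $(h,g)$, the sum of its expected charges over all cells is $O(k^{16}K)$.*

**Proof.** Fix $i$. We show that the cases in which $g$ is right-new contribute $O(k^{16})$ in total over all $j$. Summing over $i$, and treating the left-new cases symmetrically for fixed $j$, then proves the lemma.

The distribution of $X$ depends only on $i$, so we may use the same $X$ for all $j$. For an integer $q\ge0$, let $F_{j,q}$ be the event that in cell $(i,j)$
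$$\rho_g\le q<|B_g(i,j,S)| .$$
It says that $j$ is the largest level with $|B_g(i,j,S)|>q$. For fixed $q$ these events are disjoint, so
$$\sum_j\Pr[F_{j,q}]\le1.\tag{4}$$
Events of probability zero are omitted below.

We split $F_{j,q}$ into simple events. List as $Z_1,Z_2,\dots$ all sets $Z$ of size at most $q+1$ with $|B_g(i,j,Z)|>q$. Each element of $B_g(i,j,S)$ is witnessed by a single element of $S$. Hence $|B_g(i,j,S)|>q$ holds exactly when $S$ contains a listed set.

Partition $F_{j,q}$ according to the first listed set $Z_a$ that $S$ contains. Besides $Z_a\subseteq S$, this part requires that $S$ contain none of $Z_1,\dots,Z_{a-1}$ and that $\rho_g\le q$. Both requirements are preserved when $S$ shrinks. Each part is therefore simple of order $q+1$. Averaging (2) over the parts gives
$$\mathbb E[load(h)^2\mid F_{j,q}]\le4C_{q+1}^4 .$$

Let $J_{j,q}$ be the indicator that, in cell $(i,j)$, we have $\rho_g=q$ and $g$ rejects $N$. Since $X$ determines $F_{j,q}$ and $\rho_g$, (1) gives $\mathbb E[J_{j,q}\mid F_{j,q}]\le e^{-\gamma q}$. By the Cauchy–Schwarz inequality,
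$$\mathbb E[J_{j,q}\,load(h)\mid F_{j,q}]\le2C_{q+1}^2e^{-\gamma q/2}.$$

If $g$ is right-new and rejects $N$, then $F_{j,q}$ occurs and $J_{j,q}=1$ for $q=\rho_g$. By (4), the contribution in question is at most
$$\sum_{q\ge0}\sum_j\Pr[F_{j,q}]\cdot2C_{q+1}^2e^{-\gamma q/2}\le\sum_{q\ge0}2C_{q+1}^2e^{-\gamma q/2}=O\!\left(\frac{k^4}{\gamma^3}+\frac{k^8}{\gamma}\right)=O(k^{16}).$$
◀

▶ **Theorem 11.** *Let $n$ be sufficiently large, and let $m,\kappa,c$ be integers with $n\le m\le n^2$, $1\le\kappa\le n^{1/20}$ and $1\le c\le n^\kappa$. There is a simple acyclic graph with at most $n$ vertices, at most $m$ edges, costs in $\{1,\dots,c\}$ and vertices $s,z$ such that every randomized (max, min)-program for $flow[z,1],\dots,flow[z,cn]$ has size*
$$\Omega(cmn/\kappa^{23}).$$
*The implied constant is absolute.*

**Proof.** We first choose the parameters. Put
$$k=3\kappa+5,\qquad w=\left\lfloor\frac{\sqrt m}{20k}\right\rfloor,\qquad U=\frac{cn}{20kw}.$$
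For large $n$ we have $n^{1/3}\le w\le n/(20k)$, and hence $c\le U\le n^{\kappa+1}\le w^{k-2}$. Let $a=\lfloor\log_wU\rfloor\le k-2$. Take $r_1=w$. Among $r_2,\dots,r_k$, take $a$ radices equal to $w$, one equal to $\lceil U/w^a\rceil$, and the rest equal to $1$. Then $U\le W_1\le2U$, and $K=wW_1$ satisfies
$$\frac{cn}{20k}\le K\le\frac{cn}{10k}.$$

The only parallel edges of the half network leave $s$. Their lengths differ by at least $W_1\ge c$, so Lemma 2 applies. The chain at $s$ has at most $K/c$ new vertices. Each of the other $(k-1)w$ vertices with outgoing edges receives at most $W_1/c$. Thus a half has at most $kK/c\le n/10$ new vertices.

The full network has at most $2(1+kw)+n/5\le n$ vertices and at most $(2k+1)w^2+n/5\le m$ edges. Each $d(i,j)$ is the cost of a path, so it is at most $cn$.

Consider a randomized program of size $\sigma$, drawn independently of the tests. For fixed $X,Y$ and $(u,v)\in S\times T$, the output is correct on both $P(i,j,u,v)$ and $N$ with probability at least $1/3$. Since $\mathbb E[|S||T|]=w^2/k^4$, every cell has at least $w^2/(3k^4)$ separated pairs in expectation.

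By (2) with the sure event, the expected load of an output is at most $2C_0^2=O(k^8)$. There are at most two wires per gate. Summing Lemma 9 over the cells and applying Lemma 10 gives
$$(K-1)^2\,\frac{w^2}{3k^4}\le(K-1)^2\cdot O(k^8)+\sigma\cdot O(k^{16}K).$$
As $k^{12}=O(n^{3/5})=o(w^2)$, the first term on the right is at most half of the left side for large $n$. Therefore
$$\sigma=\Omega(Kw^2/k^{20})=\Omega(cmn/k^{23}).$$
The theorem follows from $k\le8\kappa$. ◀

▶ **Corollary 12.** *For $n\le m\le n^2$ and $c\le n^{O(1)}$, the worst-case size of (max, min)-programs for SSBP-AC is $\Theta(cmn)$. This holds for one destination or all destinations, with or without randomization. In particular, the size is $\Theta(mn)$ for unit costs, and $\Theta(n^4)$ for dense graphs with $c=n$.*

**Proof.** Combine Algorithm 1 with Theorem 11 for constant $\kappa$. ◀

**Note.** The proof uses only whether nodes accept or reject. It therefore gives the same bound for monotone Boolean circuits that take a subgraph as input and report, for every $d$, whether the distance from $s$ to $z$ is at most $d$.

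## 6 Algorithms that branch on capacities

An algorithm that branches can run Dijkstra's algorithm once for each capacity value. Together with [16], this solves SSSP-AF in $O(\min\{t,cn\}m\log n)$ time. We give a matching conditional lower bound.

The combinatorial 4-clique hypothesis says that no combinatorial algorithm detects a 4-clique in a graph with $w$ vertices in $O(w^{4-\delta})$ time, for any $\delta>0$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and similar methods. The formal content of the next theorem is a reduction, which only copies adjacency information into networks. Its layered pattern is that of [14]. The additions are the chains of Lemma 2 and a choice of block sizes that fits all four parameters.

▶ **Theorem 13.** *Fix rational constants $1\le\mu\le2$, $0<\tau\le\mu$, $\chi\ge0$ and $0<\varepsilon<1$. Put $m=\lfloor n^\mu\rfloor$, $t=\lfloor n^\tau\rfloor$ and $c=\lfloor n^\chi\rfloor$. Consider simple acyclic networks with at most $n$ vertices, $m$ edges and $t$ distinct capacities, and with costs in $\{1,\dots,c\}$. If an algorithm finds the df-pairs at one destination of such networks in time*
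$$O\big((\min\{t,cn\}m)^{1-\varepsilon}\big),$$
*then 4-cliques in graphs with $w$ vertices can be detected in $O(w^{4-\delta})$ time for some $\delta>0$. The resulting algorithm is combinatorial if the given one is.*

**Proof.** Let $\Gamma$ be an undirected graph on $\mathbb Z_w$. Take the least $n$ for which $m\ge400w^2$. Then $m=\Theta(w^2)$ and $w\le n/20$. Put
$$\theta=\min\{t,w^2,\lfloor cn/20\rfloor\},\qquad\alpha=\min\{w,\theta\},\qquad\beta=\lfloor\theta/\alpha\rfloor .$$
Since $t\le m$, we have $\theta=\Theta(\min\{t,cn\})$. Also $\beta\le w$ and $\theta/2\le\alpha\beta\le\theta$. If $\beta\ge2$, then $\alpha=w$, so in all cases $w(\beta-1)\le\theta$.

Take two lists $x_0,\dots,x_{\alpha-1}$ and $y_0,\dots,y_{\beta-1}$ of vertices of $\Gamma$. One network will decide, for all $a,b$, whether the common neighbours of $x_a$ and $y_b$ span an edge.

Write $f(a,b)=1+a+\alpha b$. The left half has the source $s$, vertices $p_a$ for $0\le a<\alpha$, and three copies $u^1,u^2,u^3$ of each $u\in\mathbb Z_w$. Its edges are as follows.

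| Edge | Present for | Length | Capacity |
|---|---|---|---|
| $s\to p_a$ | each $a$ and $b$ | $1+a+(\alpha+c)b$ | $f(a,b)$ |
| $p_a\to u^1$ | $u$ adjacent to $x_a$ | $1$ | $\theta$ |
| $u^1\to(u+b)^2$ and $(u+b)^2\to u^3$ | $u$ adjacent to $y_b$ | $1+b$ each | $\alpha(b+1)$ |

Since $\beta\le w$, parallel edges occur only at $s$, where their lengths differ by more than $c$. Apply Lemma 2. The right half is a reversed copy ending at $z$. Whenever $u$ and $v$ are adjacent in $\Gamma$, join $u^3$ on the left to $v^3$ on the right by an edge of cost $1$ and capacity $\theta$.

We check the size. In one half, the chain at $s$ has at most $(\alpha+c)\beta/c\le\theta/c+w\le n/10$ new vertices. The other chains have at most $2w(\beta-1)/c\le n/10$ in total. A half has at most $5w\le n/4$ original vertices. Thus the network has at most $n$ vertices and at most $9w^2+2n/5\le m$ edges. All capacities lie in $\{1,\dots,\theta\}$, and $\theta\le t$.

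Now send the flow $f(a,b)$. Among the usable edges leaving $s$, the one indexed by $(a,b)$ is the unique shortest. An edge of the third row with index $b'$ is usable exactly when $b'\ge b$. Hence every usable path from $s$ to $u^3$ has length at least
$$\Delta=\big(1+a+(\alpha+c)b\big)+1+2(1+b).$$
Equality requires the first edge to be indexed by $(a,b)$ and both edges of the third row to be indexed by $b$. The two shifts then cancel, so the path passes through $u^1$. Consequently length $\Delta$ is attained exactly when $u$ is adjacent to both $x_a$ and $y_b$.

The same holds on the right. The least cost of sending $f(a,b)$ from $s$ to $z$ is therefore $2\Delta+1$ if and only if two common neighbours of $x_a$ and $y_b$ are adjacent. These costs can be read from the *df*-pairs at $z$ in $O(\theta)$ total time. Checking whether $x_a$ and $y_b$ are adjacent then tells us whether they lie together in a 4-clique.

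We can cover all pairs of vertices by $\lceil w/\alpha\rceil\lceil w/\beta\rceil=O(w^2/\theta)$ pairs of lists, repeating vertices to fill the last lists. Each network is built in $O(m)=O(w^2)$ time. The total time is
$$O\!\left(\frac{w^2}{\theta}\Big(w^2+(\theta w^2)^{1-\varepsilon}\Big)\right)=O\!\left(\frac{w^4}{\theta}+w^{4-2\varepsilon}\right).$$
Since $\theta=w^{\Omega(1)}$, this is $O(w^{4-\delta})$ for some $\delta>0$. ◀

## 7 Concluding remarks

We compare the results with the bound $O(\min\{t,cn\}m+cn^2)$ of [16]. When $t\ge cn$, this bound is $O(cmn)$. By Corollary 12, no (max, min)-program improves on it by more than a constant factor, even for a single destination.

For dense graphs with $c=n$ and $t=\Theta(n^2)$, the question of sub-quartic complexity has a negative answer in two senses. It is unconditionally negative for (max, min)-programs. For combinatorial algorithms, time $O(n^{4-\varepsilon})$ would refute the combinatorial 4-clique hypothesis. Neither statement excludes faster algorithms based on algebraic methods.

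Two questions remain open. The exponent $23$ in Theorem 11 has not been optimized, and we do not know whether any loss is necessary when $c$ is superpolynomial. It would also be interesting to extend the unconditional bound to programs that may branch on a limited number of comparisons between capacities.
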